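\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Dom}{Dom}

\begin{document}
\title{Quantum Filtering for a Well-Posed Lindblad Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear equation of quantum filtering with one diffusive observation is considered on an arbitrary von Neumann algebra with separable predual. Its coefficients are maps from a dense $*$-subalgebra into the algebra. They obey the usual structure relations, and may be unbounded, non-inner and time dependent.

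Suppose that the Lindblad equation of the unobserved system is solved by a unital completely positive evolution and has no other solutions in normal functionals. It is proved that, for every normal initial state, the filtering equation then has exactly one positive solution that is adapted to the observation and has a normal mean of mass at most one. In this setting two assumptions of Belavkin's filtering theorem are thus removed: the existence of a quantum stochastic flow, and uniqueness for the perturbed Lindblad equations. No moment condition is imposed. Unbounded Lindblad operators and a quantum--classical system with measurable coefficients are treated as examples.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Continuous observation turns the deterministic evolution of the state of an open quantum system into a random one. Belavkin \cite{B} derived the equation of this a posteriori evolution over an arbitrary $*$-algebra $\A$, so that the classical Zakai equation and its purely quantum counterpart are both special cases. For the unnormalized state it reads
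\begin{equation}\label{Z}
\sigma_t(X)=\varphi(X)+\int_0^t\sigma_r(\LL_rX)\dd r+\int_0^t\sigma_r(\kappa_rX)\dd w_r,\qquad X\in\A .
\end{equation}
Here $\LL_t$ is the Lindblad generator, $\kappa_t$ describes the measurement, and $w$ is a standard Wiener process.

Theorem 1 of \cite{B} states that \eqref{Z} has a unique solution and that it yields the conditional expectations. It rests on two assumptions. First, the system must be given by a quantum stochastic flow in Fock space. Second, the equation
\begin{equation}\label{g}
\frac{\mathrm d}{\mathrm dt}\,\mu^t=\mu^t\circ\big(\LL_t+g(t)\kappa_t\big)
\end{equation}
must have a unique solution for every square-integrable $g$. For unbounded coefficients, criteria for these assumptions are expressly left aside in \cite{B}. When $g=0$, \eqref{g} is the Lindblad equation, which does not involve the observation.

In this article it is shown that, for an algebra of bounded operators, the case $g=0$ suffices. If the Lindblad equation is well posed (Definition \ref{d1}), then every $\kappa$ obeying the structure relations (Definition \ref{d2}) has one and only one filter, for every normal initial state (Theorem \ref{main}). No flow is assumed, and there need not be one. The measured observable need only be symmetric and need have no finite moments. The derivation contained in $\kappa$ need not generate a group.

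Most of the later rigorous theory concerns the algebra of all operators on a Hilbert space. Bounded couplings are treated in \cite{BH,BHJ,K2}. For unbounded ones, solutions were constructed by Holevo \cite{H} and Belavkin \cite{B2}. Well-posedness in classes of regular states, defined by an auxiliary control operator, is due to Mora and Rebolledo \cite{MR} for pure states and to Kolokoltsov \cite{K1} for mixed states. Castro Santis and Barchielli \cite{CB} leave uniqueness open for their version of \eqref{g}, pointing out that the positivity used at $g=0$ is lost. Quantum--classical filters are built from given stochastic equations in \cite{Ba}. On general algebras, flows with unbounded coefficients are known under further growth or regularity conditions \cite{BW,DGS}.

The closest precedents are classical. Kurtz and Ocone \cite{KO} deduce uniqueness of the filter from a well-posed martingale problem. Cherny \cite{C} shows that uniqueness in law of a diffusion implies uniqueness jointly with its noise. Le Jan and Raimond \cite{LR} obtain a positive solution of a stochastic equation from a symmetric Markov semigroup, by recovering the noise from the martingales of the process and completing it with an independent Wiener process. We transfer this last idea to the weak Markov flows of Bhat and Parthasarathy \cite{BP}. The description of stochastic evolutions by completely positive kernels is also known \cite{AK,LW,CB}. The new steps are an energy estimate for dominated solutions of \eqref{g}, a construction of the kernel for an unbounded observable, and a proof that the output law is absolutely continuous.

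Our setting is narrower than that of \cite{B} in some respects. The operators $X$, $\LL_tX$, $\kappa_tX$ are bounded, locally uniformly in $t$, although the maps $\LL_t,\kappa_t$ need not be. Uniqueness for \eqref{Z} is proved among positive solutions with a normal mean of mass at most one. Our hypothesis is also of a different kind from those of \cite{MR,K1}, and we do not claim that it follows from them.

The stochastic integration needed in the proof is developed in the Appendix.

\section{Markov evolution and diffusive measurement}

\noindent\textbf{2.1. Basic notation.}
Let $\M$ be a von Neumann algebra in standard form on a separable Hilbert space $\mathrm H$ \cite{BR}. Thus every normal functional $f\in\M_*$ equals $(\psi|\cdot\psi')$ with $\|f\|=\|\psi\|\|\psi'\|$, and every positive one equals $(\xi|\cdot\xi)$ with $\xi$ depending continuously on $f$. Let $\A\subseteq\M$ be a $\sigma$-weakly dense $*$-subalgebra, not necessarily unital. The linear span $\A^2$ of the products $XZ$, $X,Z\in\A$, is again such a subalgebra.

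An \emph{operator function} is a locally bounded, $\sigma$-weakly measurable map from $\R_+$ to $\M$. On $[0,\tau]$ the classes of such functions form the algebra $\M_\tau=L^\infty[0,\tau]\,\bar\otimes\,\M$, acting on $L^2([0,\tau];\mathrm H)$. By Kaplansky's theorem, each of them is almost everywhere the strong limit of a bounded sequence of $\A$-valued step functions.

We are given linear $*$-maps $\LL_t,\kappa_t:\A\to\M$ such that $t\mapsto\LL_tX$ and $t\mapsto\kappa_tX$ are operator functions for each $X\in\A$. The time index is often omitted. For a real step function $k$ put
\[
\LL^k_t=\LL_t+ik(t)\kappa_t-\tfrac12k(t)^2,\qquad
\Gamma(X,Z)=\LL(X^*Z)-(\LL X)^*Z-X^*\LL Z .
\]
A \emph{$k$-solution on $\A$} (or on $\A^2$) is a locally bounded measurable family $u_t\in\M_*$ such that
\begin{equation}\label{k}
u_t(X)=u_0(X)+\int_0^tu_r(\LL_r^kX)\dd r
\end{equation}
for all $t$ and all $X$ in $\A$ (or in $\A^2$). Up to a scalar factor this is \eqref{g} with $g=ik$. We take $g$ imaginary because real exponentials of the output need not be integrable. All statements about $k$-solutions below hold equally on a finite time interval.

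\medskip\noindent\textbf{2.2. The Lindblad equation.}

\begin{definition}\label{d1}
The Lindblad equation is called \emph{well posed} if the following two conditions hold.
\begin{itemize}
\item[(L1)] There are normal unital completely positive maps $T_{s,t}$ of $\M$, $s\le t$, such that $T_{s,t}X$ is $\sigma$-weakly continuous in $(s,t)$, $T_{r,s}T_{s,t}=T_{r,t}$, and
\[
T_{s,t}X=X+\int_s^tT_{s,r}\LL_rX\dd r,\qquad X\in\A .
\]
\item[(L2)] For every $\tau$, if $u\in L^2([0,\tau];\M_*)$ and $u_t(X)=\int_0^tu_r(\LL_rX)\dd r$ almost everywhere for each $X\in\A$, then $u=0$.
\end{itemize}
\end{definition}

Condition (L1) is what remains of a normal flow after vacuum averaging. Condition (L2) is the uniqueness assumption of \cite{B} at $g=0$, stated for normal functionals.

\begin{proposition}\label{core}
Let $\LL_t=\LL$ be the restriction to $\A$ of the generator of a $\sigma$-weakly continuous semigroup $T_t$ of normal unital completely positive maps. Then the Lindblad equation is well posed iff $\A$ is a $\sigma$-weak core of the generator.
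\end{proposition}

\begin{proof}
Condition (L1) is clear. Let $\A$ be a core and let $u$ be as in (L2). Put $U_t=\int_0^tu_r\dd r$ and $V_t=\int_0^tU_r\dd r$. Then $U_t(X)=V_t(\LL X)$ on $\A$, hence on the whole domain. So $V$ is a classical solution of the Cauchy problem for the predual semigroup with $V_0=0$, and therefore $u=0$. If $\A$ is not a core, some nonzero $f\in\M_*$ annihilates $(1-\LL)\A$, and $u_t=e^tf-fT_t$ violates (L2).
\end{proof}

\noindent\textbf{2.3. The structure relations.}

\begin{definition}\label{d2}
The maps $\kappa_t$ are called \emph{admissible} if there are linear maps $\delta_t:\A\to\M$, with $t\mapsto\delta_tX$ an operator function, such that for all $t$ and all $X,Z,X_1,\dots,X_n\in\A$
\begin{equation}\label{adm}
\kappa(XZ)=\kappa(X)Z+X\delta(Z),\qquad
\big[\Gamma(X_i,X_j)-\delta(X_i)^*\delta(X_j)\big]_{i,j}\ge0 .
\end{equation}
\end{definition}

In \cite{B} one has $\LL=-\gamma$, $\kappa X=\frac12(GX+XG)-\alpha X$ and $\delta X=\frac12[X,G]-\alpha X$, where $G$ is the measured observable and $\alpha$ is a $*$-derivation. These satisfy \eqref{adm}, and the matrix there vanishes. The inequality allows for further, unobserved, noises.

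From now on the Lindblad equation is well posed and $\kappa$ is admissible. Expanding $\kappa(XZW)$ in two ways shows that $\delta$ is a derivation. Taking adjoints in \eqref{adm} gives
\begin{equation}\label{kap}
\kappa(X^*Z)=(\kappa X)^*Z+X^*\delta Z=X^*\kappa Z+(\delta X)^*Z .
\end{equation}
Define $GX:=\kappa X-\delta X$ for $X\in\A$. By \eqref{kap}, $(GX)^*Z=X^*(GZ)$. Hence $\sum X_iv_i\mapsto\sum(GX_i)v_i$ is a well-defined, densely defined symmetric operator in $L^2([0,\tau];\mathrm H)$. Its closure $\bar G$ is affiliated with $\M_\tau$. Let $E_n$ be the spectral projection of $|\bar G|$ for $[0,n]$, and put $G_n=E_n\bar GE_n$. Since $\|\bar Gv\|=\||\bar G|v\|$, we have
\begin{equation}\label{Gn}
G_n=G_n^*\in\M_\tau,\qquad \|G_nX\|\le\|GX\|,\qquad G_nX\to GX\ \text{ strongly}\quad(X\in\A).
\end{equation}

\medskip\noindent\textbf{2.4. Test functions and dominated solutions.}
Given a bounded measurable family $\Psi_t$ of positive normal functionals, write
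\[
|X|_t=\Psi_t(X^*X)^{1/2},\qquad \En_t(X)=\Psi_t(\Gamma(X,X))\ge|\delta X|_t^2 .
\]
A \emph{test function} is a finite sum $X_r=\sum f_i(r)X_i$ with $f_i\in C^1$ and $X_i\in\A$. We put $\Lambda X=\partial_rX+\LL X$.

\begin{lemma}\label{appr}
Let $X_\tau\in\M$, let $Z$ be an operator function, and let
\[
X_r=T_{r,\tau}X_\tau-\int_r^\tau T_{r,s}Z_s\dd s .
\]
Then there are test functions $X^m$ such that
\[
|X^m_0-X_0|_0^2+|X^m_\tau-X_\tau|_\tau^2+\int_0^\tau\big(|X^m-X|_r^2+|\Lambda X^m-Z|_r^2\big)\dd r\to0 .
\]
\end{lemma}

\begin{proof}
Write $\Psi_r=(\xi_r|\cdot\xi_r)$ with $\xi_r$ measurable. By the Riesz theorem, a linear functional of quadruples $(X_0,X_\tau,X,Z)$ that is continuous for this seminorm has the form
\[
f(X_0)-f'(X_\tau)+\int_0^\tau\big(h_r(X_r)+u_r(Z_r)\big)\dd r ,
\]
with $f,f'\in\M_*$ and $h,u\in L^2([0,\tau];\M_*)$. Suppose that it vanishes whenever $X$ is a test function and $Z=\Lambda X$. Then for $W\in\A$ the function
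\[
f(W)+\int_0^t\big(h_r(W)+u_r(\LL W)\big)\dd r
\]
equals $u_t(W)$ almost everywhere, and equals $f'(W)$ at $t=\tau$. By (L1), the family $v_t=fT_{0,t}+\int_0^th_rT_{r,t}\dd r$ solves the same equation. By (L2), $u=v$ almost everywhere, and so $f'=v_\tau$. For the pair $X,Z$ in the statement, Fubini's theorem gives
\[
f(X_0)+\int_0^\tau h_r(X_r)\dd r=v_\tau(X_\tau)-\int_0^\tau v_s(Z_s)\dd s .
\]
So the functional vanishes on this pair too, and the Hahn--Banach theorem applies.
\end{proof}

The test functions $\chi^m$ obtained for $X=1$, $Z=0$ will be called \emph{cutoffs}. We say that $u$ is \emph{dominated by} $\Psi$ if
\begin{equation}\label{dom}
|u_t(Z^*X)|\le|Z|_t|X|_t\qquad\text{for all }t\text{ and all }X,Z\in\M .
\end{equation}
Then $u_t$ is normal. Since $\Gamma$ is a positive kernel, $\Gamma(Z,X)=\Gamma(Z,Z)^{1/2}C\,\Gamma(X,X)^{1/2}$ for some contraction $C\in\M$. Hence \eqref{dom} implies
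\begin{equation}\label{domG}
|u_t(\Gamma(Z,X))|^2\le\En_t(Z)\,\En_t(X).
\end{equation}
A family is simply called \emph{dominated} if it is dominated by $\varphi T_{0,t}$ for some positive $\varphi\in\M_*$. By the Cauchy--Schwarz inequality, such families form a linear space.

\begin{lemma}\label{mean}
Let $\Psi$ be a positive $0$-solution on $\A^2$ with $\Psi_t(1)\le\Psi_0(1)$. Then:
\begin{itemize}
\item[(a)] the cutoffs satisfy $\int_0^\tau\En_r(\chi^m)\dd r\to0$;
\item[(b)] every $k$-solution on $\A^2$ dominated by $\Psi$ is a $k$-solution on $\A$;
\item[(c)] $\Psi_t=\Psi_0T_{0,t}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a test function $X$, equation \eqref{k} applied to $X^*X$ gives
\begin{equation}\label{en}
|X_\tau|_\tau^2-|X_s|_s^2=\int_s^\tau\big(2\re\Psi_r(X^*\Lambda X)+\En_r(X)\big)\dd r .
\end{equation}
Hence $\int_0^\tau\En_r(\chi^m)\dd r\to\Psi_\tau(1)-\Psi_0(1)\le0$, which proves (a). For $X\in\A$ and $\chi=\chi^m$,
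\[
(\partial_r+\LL^k)(\chi^*X)=\chi^*\LL^kX+(\Lambda\chi)^*X+\Gamma(\chi,X)+ik(\delta\chi)^*X .
\]
Apply $u_r$, integrate over $[0,\tau]$ and let $m\to\infty$. By \eqref{dom}, \eqref{domG} and (a), the last three terms disappear and \eqref{k} is obtained at the arbitrary time $\tau$. This is (b). Since $\Psi$ dominates itself, (b) and (L2) give (c) for almost all $t$. By continuity in $t$ on $\A$ and by normality, (c) holds for all $t$.
\end{proof}

\section{Existence and uniqueness of the quantum filter}

\noindent\textbf{3.1. The filtering equation.}
Let $(\Omega,\F_t,\PP)$ be the Wiener space with its completed natural filtration, and put $e_k(t)=\exp\{i\int_0^tk\dd w\}$.

\begin{definition}\label{d3}
A \emph{solution} of \eqref{Z} is a family of positive linear maps $\sigma_t:\M\to L^1(\Omega,\F_t,\PP)$ such that:
\begin{itemize}
\item[(i)] $\E\sigma_t$ is normal, $\E\sigma_t(1)\le1$, and $t\mapsto\sigma_t(X)\in L^1$ is measurable for each $X\in\M$;
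\item[(ii)] for each $X\in\A$ and each $t$, almost surely $\int_0^t|\sigma_r(\kappa X)|^2\dd r<\infty$ and \eqref{Z} holds.
\end{itemize}
\end{definition}

The Cauchy--Schwarz inequality for $\sigma_t$ holds almost surely for each pair of operators. In particular $(\E|\sigma_t(X)|)^2\le\E\sigma_t(X^*X)$. Approximation by step functions then shows that $t\mapsto\sigma_t(X_t)$ is measurable for every operator function. Progressively measurable versions are understood in all integrals.

\begin{theorem}\label{main}
Let the Lindblad equation be well posed and let $\kappa$ be admissible.
\begin{itemize}
\item[(i)] For each real step function $k$ and each $f\in\M_*$ there is exactly one dominated $k$-solution on $\A$ with $u_0=f$. It has the form $f\mu_k^t$, where the $\mu_k^t$ are normal contractions of $\M$, $\mu_0^t=T_{0,t}$, and
\begin{equation}\label{cp}
\sum_{i,j}\big(\psi_i\,\big|\,\mu^t_{k_j-k_i}(X_i^*X_j)\psi_j\big)\ge0
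\end{equation}
for all finite families $k_i$, $X_i\in\M$, $\psi_i\in\mathrm H$.
\item[(ii)] For each normal state $\varphi$ the filtering equation \eqref{Z} has exactly one solution. For $X\in\M$ and $s\le t$ it satisfies
\begin{equation}\label{four}
\E[\sigma_t(X)e_k(t)]=\varphi\mu_k^t(X),\qquad \E[\sigma_t(X)|\F_s]=\sigma_s(T_{s,t}X).
\end{equation}
In particular, $\rho_t=\sigma_t(1)$ is a martingale with mean one.
\item[(iii)] Let $\iota_t$ be normal unital representations of $\M$ on a Hilbert space with a unit vector $e$. Let $Y_t$ be commuting self-adjoint operators with $Y_0=0$, such that $Y_s$ commutes with $\iota_t(\M)$ for $s\le t$. Suppose that for each $k$
\[
u_t^k(X)=\Big(e\,\Big|\,\iota_t(X)\exp\Big\{i\int_0^tk\dd Y\Big\}e\Big)
\]
is a $k$-solution on $\A$ with $u_0^k=\varphi$. Then the law of $Y$ on $[0,t]$ is $\rho_t\PP$, and the conditional expectation of $\iota_t(X)$ given this trajectory is $\sigma_t(X)/\rho_t$.
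\end{itemize}
\end{theorem}

The assumption on $u^k$ in (iii) is what the quantum It\^o formula gives for a flow, as in \cite{B}. We first prove (i), and then show that $\varphi\mu_k^t$ is the Fourier transform of a density on the Wiener space.

\medskip\noindent\textbf{3.2. The energy estimate.}
In the perturbation $ik\kappa X=ikGX+ik\delta X$, the first term is skew for the seminorm $|\cdot|_t$ and the second is controlled by $\En_t$. The cutoffs allow us to use this without any moments of $G$.

\begin{proposition}\label{uniq}
A dominated $k$-solution on $\A^2$ with $u_0=0$ vanishes.
\end{proposition}

\begin{proof}
Let $u$ be dominated by $\Psi_t=\varphi T_{0,t}$. Let $c(t)$ be the least constant such that $|u_s(X)|\le c(t)|X|_s$ for all $s\le t$ and $X\in\M$. It is nondecreasing and at most $\varphi(1)^{1/2}$.

Fix $\tau$, $n$, and $Z\in\M$ with $|Z|_\tau\le1$. Put $RX=\Lambda X+(ikG_n-\frac12k^2)X$. Picard iteration gives an operator function satisfying
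\[
X_r=T_{r,\tau}Z+\int_r^\tau T_{r,s}\big[(ikG_n-\tfrac12k^2)X\big]_s\dd s .
\]
By Lemma \ref{appr} there are test functions $X^m$ such that $|X^m_\tau-Z|_\tau\to0$, $\int_0^\tau|RX^m|_r^2\dd r\to0$, and $\int_0^\tau|X^m|_r^2\dd r$ is bounded. As $G_n$ is self-adjoint,
\[
2\re\Psi_r(X^*\Lambda X)=2\re\Psi_r(X^*RX)+k^2|X|_r^2
\]
for every test function. So \eqref{en} gives, as $m\to\infty$,
\begin{equation}\label{bd}
\sup_{s\le\tau}|X^m_s|_s^2\le1+o(1),\qquad\int_0^\tau\En_r(X^m)\dd r\le1+o(1).
\end{equation}

For test functions $\chi$ and $X$, the first equality in \eqref{kap} gives
\begin{gather*}
(\partial_r+\LL^k)(\chi^*X)=\chi^*RX+W_n^*X+\Gamma(\chi,X)+ik\chi^*\delta X,\\
W_n=\Lambda\chi-ik(G\chi-G_n\chi+\delta\chi).
\end{gather*}
Moreover, $|u_r(\chi^*\delta X)|\le(c(r)+|\chi-1|_r)\,\En_r(X)^{1/2}$. Take $X=X^m$, apply $u_r$ and integrate. Using $u_0=0$, \eqref{dom}, \eqref{domG} and \eqref{bd}, we obtain in the limit $m\to\infty$
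\begin{align*}
|u_\tau(Z)|\le{}&|\chi_\tau-1|_\tau+\int_0^\tau|W_n|_r\dd r+\Big(\int_0^\tau\En_r(\chi)\dd r\Big)^{1/2}\\
&+\|k\|_\infty\Big(\int_0^\tau\big(c(r)+|\chi-1|_r\big)^2\dd r\Big)^{1/2}.
\end{align*}
Let $n\to\infty$ with $\chi$ fixed. By \eqref{Gn} this removes $G\chi-G_n\chi$ from $W_n$. Then let $\chi$ run through the cutoffs and use Lemma \ref{mean}(a). Since $Z$ and $\tau$ are arbitrary,
\[
c(\tau)^2\le\|k\|_\infty^2\int_0^\tau c(r)^2\dd r .
\]
Gronwall's lemma gives $c=0$.
\end{proof}

\noindent\textbf{3.3. The positive kernel.}
Fix $\tau$. The Appendix constructs increasing subspaces $\HH_t$ of a Hilbert space $\HH$, with projections $P_t$, and normal unital representations $j_t$ of $\M$ on $\HH_t$. Here $\HH_0=\mathrm H$ and $j_0(X)=X$. A function $\eta$ is \emph{adapted} if $\eta_t\in\HH_t$. Let $\K$ be the closure of the adapted step functions in $L^2([0,\tau];\HH)$, and let $1_t$ be multiplication by the indicator of $[0,t)$. The formula $(j(X)\eta)_t=j_t(X_t)\eta_t$ represents $\M_\tau$ on $\K$ and preserves strong convergence of bounded sequences. The following lemma is also proved there.

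\begin{lemma}\label{ito}
There are bounded operators $B$ and $I_X$, $X\in\A$, from $\K$ to $\HH$ such that $P_tB=B1_t$, $P_tI_X=I_X1_t$ and
\begin{equation}\label{table}
I_X^*I_Z=j(\Gamma(X,Z)),\qquad B^*I_X=j(\delta X),\qquad B^*B=1 .
\end{equation}
If $\eta_t=\psi+\int_0^tb_r\dd r+B1_t\zeta$ with $\psi\in\mathrm H$ and $b,\zeta\in\K$, then for $X\in\A$
\begin{equation}\label{prod}
\begin{split}
j_t(X)\eta_t=X\psi&+\int_0^t\big[j(\LL X)\eta+j(X)b+j(\delta(X^*)^*)\zeta\big]_r\dd r\\
&+I_X1_t\eta+B1_tj(X)\zeta .
\end{split}
\end{equation}
\end{lemma}

We also need integration by parts. Let $y_t=y_0+\int_0^tb_r\dd r+P_tn$ with $y_0\in\HH_0$, $b\in\K$, $n\perp\HH_0$, and let $y'$ be of the same form. Expanding and using $(b_r|P_tn')=(b_r|P_rn')$ for $r\le t$, we find
\begin{equation}\label{parts}
(y_t|y'_t)=(y_0|y'_0)+\int_0^t\big((b_r|y'_r)+(y_r|b'_r)\big)\dd r+(P_tn|P_tn').
\end{equation}

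\begin{proof}[Proof of Theorem \ref{main}(i)]
Given $\psi\in\mathrm H$ and $k$, Picard iteration gives continuous adapted solutions of
\[
\eta^n_t=\psi+\int_0^t\big[(ikj(G_n)-\tfrac12k^2)\eta^n\big]_r\dd r+B1_t(ik\eta^n).
\]
By \eqref{parts}, $\|\eta_t^n\|=\|\psi\|$. Pass to a subsequence converging weakly in $\K$ to some $\eta$. In formula \eqref{prod} for $\eta^n$ the integrand is
\[
j\big(\LL X+ikXG_n+ik\delta(X^*)^*-\tfrac12k^2X\big)\eta^n .
\]
By \eqref{Gn}, $j(XG_n)\eta^n=j(G_nX^*)^*\eta^n$ converges weakly to $j((GX^*)^*)\eta$. Also $(GX^*)^*+\delta(X^*)^*=\kappa X$. Hence $j_t(X)\eta^n_t$ converges weakly for every $t$ and every $X\in\A$. Since $j_t(\A)\HH_t$ is total in $\HH_t$, the vectors $\eta^n_t$ themselves converge weakly for every $t$. They all lie in one separable subspace, so by dominated convergence their limits form a version of $\eta$. Thus $\|\eta_t\|\le\|\psi\|$ and
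\[
j_t(X)\eta_t=X\psi+\int_0^t[j(\LL^kX)\eta]_r\dd r+I_X1_t\eta+B1_tj(X)(ik\eta).
\]

Let $\eta'$ be constructed in the same way from $\psi'$ and $k'$, and put $u_t(X)=(\eta_t|j_t(X)\eta'_t)$. Apply \eqref{parts} and \eqref{table} to $j_t(X)\eta_t$ and $j_t(Z)\eta'_t$. This gives $u_t(X^*Z)=u_0(X^*Z)+\int_0^tu_r(W)\dd r$, where
\begin{align*}
W={}&(\LL^kX)^*Z+X^*\LL^{k'}Z+\Gamma(X,Z)\\
&+ik'(\delta X)^*Z-ikX^*\delta Z+kk'X^*Z .
\end{align*}
By \eqref{kap}, $W=\LL^{k'-k}(X^*Z)$. So $u$ is a $(k'-k)$-solution on $\A^2$.

Taking $\eta'=\eta$, Lemma \ref{mean}(c) shows that $(\eta_t|j_t(X)\eta_t)=(\psi|T_{0,t}(X)\psi)$. In particular, no norm was lost in the weak limit. In general we therefore have
\begin{equation}\label{cs}
|u_t(Z^*X)|^2\le(\psi|T_{0,t}(Z^*Z)\psi)\,(\psi'|T_{0,t}(X^*X)\psi').
\end{equation}
So $u$ is dominated, and by Lemma \ref{mean}(b) it is a solution on $\A$. By Proposition \ref{uniq} it depends only on $k'-k$ and on $f=(\psi|\cdot\psi')$, it is linear in $f$, and it is consistent in $\tau$. By \eqref{cs}, $f\mapsto u_t$ is a contraction of $\M_*$. Its adjoint is the required $\mu^t_{k'-k}$, and $\mu_0^t=T_{0,t}$ by (L2). Finally, the sum in \eqref{cp} equals $\|\sum_ij_t(X_i)\eta_{i,t}\|^2$, where $\eta_i$ is constructed from $\psi_i$ and $k_i$.
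\end{proof}

\noindent\textbf{3.4. The output law.}
Fix a normal state $\varphi$, and put $\Psi_t=\varphi T_{0,t}$ and $u^k_t=\varphi\mu_k^t$. By \eqref{cs}, $u^k$ is dominated by $\Psi$. For a cutoff $\chi$,
\[
u^k_\tau(1)-1=u^k_\tau(1-\chi_\tau)+\varphi(\chi_0-1)+\int_0^\tau u_r^k\big(\Lambda\chi+ik\kappa\chi-\tfrac12k^2\chi\big)\dd r .
\]
Choosing first $\chi$ and then $k$, we see that $u^k_\tau(1)\to1$ as $\|k\|_\infty\to0$.

For $0\le X\le1$ the functions $k\mapsto u_t^k(X)$ and $k\mapsto u_t^k(1-X)$ are positive definite by \eqref{cp}. Their sum is continuous at zero, so both are continuous. The theorems of Bochner and Kolmogorov give measures $\nu_t(X,\cdot)$ on the product space $\R^{(0,t]}$, linear and positive in $X\in\M$, such that
\[
\nu_t(X,e_k(t))=u_t^k(X).
\]
Here $w$ denotes the coordinate process, $w_0=0$, and $\nu_t(X,F)$ is the integral of $F$. For bounded real $F,F'$, positivity gives
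\begin{equation}\label{cs2}
|\nu_t(Z^*X,FF')|^2\le\nu_t(Z^*Z,F^2)\,\nu_t(X^*X,F'^2).
\end{equation}

\begin{proposition}\label{ac}
The measure $\nu_\tau(1,\cdot)$ is absolutely continuous with respect to the Wiener law.
\end{proposition}

\begin{proof}
Let $F$ be a periodic trigonometric polynomial in the increments of $w$ over a partition $0=t_0<\dots<t_n=\tau$, with $0\le F\le1$. Let $F_s$ be its Wiener conditional expectation given the path up to time $s$. On $[t_{l-1},t_l]$ this is a trigonometric polynomial in the earlier increments and in $y=w_s-w_{t_{l-1}}$. It is smooth in $s$ and satisfies $\partial_sF_s+\frac12\partial_y^2F_s=0$.

Let $p$ be smooth on $[0,1]$ and let $X$ be a test function. The Fourier series of $p(F_s)$ converges absolutely together with its derivatives. Applying \eqref{k} term by term gives
\begin{equation}\label{wito}
\begin{split}
\nu_\tau(X_\tau,p(F))={}&\varphi(X_0)p(\E F)+\int_0^\tau\Big\{\nu_s(\Lambda X,p(F_s))\\
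&+\nu_s\big(\kappa X,p'(F_s)\partial_yF_s\big)+\tfrac12\nu_s\big(X,p''(F_s)(\partial_yF_s)^2\big)\Big\}\dd s .
\end{split}
\end{equation}
Given $\varepsilon>0$, use Lemma \ref{mean}(a) to choose a cutoff $\chi$ with
\[
|\chi_0|_0^2\le2,\qquad|\chi_\tau-1|_\tau^2\le\varepsilon,\qquad\int_0^\tau\big(2|\chi|_s|\Lambda\chi|_s+\En_s(\chi)\big)\dd s\le\varepsilon .
\]
Put $b=\sup_{s\le\tau}(\|\kappa\chi\|+\|\delta\chi\|)$. In \eqref{wito} take $X=\chi^*\chi$ and
\[
p(x)=a\log(1+x/\theta),\qquad a=1/\log(1+1/\theta),
\]
with $\theta>0$ so small that $a\tau b^2\le\varepsilon$. Then $x\le p(x)\le1$ on $[0,1]$.

By \eqref{cs2}, the first term in the braces contributes at most $\varepsilon$. Put $q=\partial_yF_s/(\theta+F_s)$. By \eqref{kap} and \eqref{cs2}, the other two terms sum to
\begin{align*}
a\,\nu_s(\kappa(\chi^*\chi),q)-\tfrac a2\nu_s(\chi^*\chi,q^2)
&\le ab\,\nu_s(\chi^*\chi,q^2)^{1/2}-\tfrac a2\nu_s(\chi^*\chi,q^2)\\
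&\le\tfrac12ab^2 .
\end{align*}
Since $1\le2\chi^*\chi+2(1-\chi)^*(1-\chi)$, we conclude that
\[
\nu_\tau(1,F)\le4p(\E F)+5\varepsilon ,
\]
where $p$ does not depend on $F$.

Every measurable function with values in $[0,1]$ is a limit of such $F$ in $L^1(\PP+\nu_\tau(1,\cdot))$. Indeed, one approximates it by continuous cylinder functions, then by periodic ones, and then takes Fej\'er means. So the inequality holds for indicators. A Wiener null set therefore has measure at most $5\varepsilon$, for every $\varepsilon>0$.
\end{proof}

\noindent\textbf{3.5. The a posteriori state.}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
\emph{Existence.} By Proposition \ref{ac}, $\nu_t(X,\cdot)$ has a Wiener density $\sigma_t(X)$, which we regard as an element of $L^1(\Omega,\F_t,\PP)$. It is linear and positive in $X$ and satisfies the first equality in \eqref{four}. In particular, $\E\sigma_t=\varphi T_{0,t}$. If $k=0$ on $(s,t]$, then $u_t^k=u_s^kT_{s,t}$ by (L2). This is the second equality in \eqref{four}, because the $e_k(s)$ separate the elements of $L^1(\F_s)$.

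For $t\le\tau$,
\[
\E[\sigma_t(X)e_k(\tau)]=u_t^k(X)\exp\Big\{-\frac12\int_t^\tau k^2\dd r\Big\}
\]
is measurable in $t$. The monotone class theorem and Pettis' theorem show that $t\mapsto\sigma_t(X)\in L^1$ is measurable.

For $X\in\A$ and a real constant $c$ put
\[
N^c_t=\sigma_t(X)e^{icw_t}-\int_0^t\sigma_r(\LL^cX)e^{icw_r}\dd r .
\]
Equation \eqref{k} with $k=c+k'1_{[0,s]}$ says that $\E[(N^c_t-N^c_s)e_{k'}(s)]=0$. So $N^c$ is a martingale. For $c=0$, the martingale representation theorem gives a continuous version with
\[
\mathrm d\sigma_t(X)=\sigma_t(\LL X)\dd t+z_t\dd w_t ,
\]
where $z$ is locally square-integrable almost surely. By It\^o's formula, the finite variation part of $N^1$ is then $i\int_0^t(z_r-\sigma_r(\kappa X))e^{iw_r}\dd r$. It must vanish. Hence $z=\sigma(\kappa X)$ almost everywhere, which is \eqref{Z}.

\emph{Uniqueness.} Let $\sigma$ be any solution. Take $X=Z^*Z$ with $Z\in\A$, and let $x_t\ge0$ be the continuous version of $\sigma_t(X)$. By \eqref{kap},
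\[
|\sigma_t(\kappa X)|^2\le Cx_t\sigma_t(1)
\]
almost everywhere on $[0,\tau]\times\Omega$. Stop $x$ when it reaches the level $n$, and let $m_n<\infty$ be the expected supremum of the stopped process on $[0,\tau]$. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give $m_n\le C'+C'(\tau m_n)^{1/2}$, with $C'$ independent of $n$. Hence $\E\sup_{t\le\tau}x_t<\infty$. By the same inequalities, the stochastic integral in
\[
\mathrm d(x_te_k(t))=\sigma_t(\LL^kX)e_k(t)\dd t+\big(\sigma_t(\kappa X)+ikx_t\big)e_k(t)\dd w_t
\]
is a true martingale. By polarization, $v^k_t=\E[\sigma_t(\cdot)e_k(t)]$ is a $k$-solution on $\A^2$. It is dominated by $v^0$, and $v^0_t=\varphi T_{0,t}$ by Lemma \ref{mean}(c). Proposition \ref{uniq} gives $v^k_t=\varphi\mu_k^t$ for all $k$, and this determines $\sigma_t(X)$ almost surely.

\emph{Identification.} In (iii) we have $u^0_t=\varphi T_{0,t}$ by (L2). The unitary $\exp\{i\int_0^tk\dd Y\}$ commutes with $\iota_t(\M)$, so $u^k$ is dominated by $u^0$ and equals $\varphi\mu_k^t$. By \eqref{four},
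\[
(e|\iota_t(X)F(Y)e)=\E[\sigma_t(X)F(w)]
\]
for all bounded measurable functions $F$ of the path on $[0,t]$. This is the assertion. Theorem \ref{main} is proved.
\end{proof}

\section{Quantum and quantum--classical diffusion with observation}

\noindent\textbf{4.1. The purely quantum case.}
Let $\M=\mathcal B(\mathfrak h)$ with $\mathfrak h$ separable. Let $K$ generate a contraction semigroup on $\mathfrak h$, and let $L_1,\dots,L_m$ be operators defined on $\Dom K$ with
\begin{equation}\label{diss}
2\re(v|Kv)+\sum_l\|L_lv\|^2=0,\qquad v\in\Dom K .
\end{equation}
We use the following known fact \cite[Ch.~3]{F}. Suppose that the minimal quantum dynamical semigroup of $(K,L_l)$ is conservative, that is, unital. Then the domain of its generator consists of all $X$ for which the form
\[
(Kv|Xv')+(v|XKv')+\sum_l(L_lv|XL_lv'),\qquad v,v'\in\Dom K,
\]
is bounded, and the generator is given by this form.

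\begin{corollary}
Let the $L_l$ be closed, with $\Dom K^*\subseteq\Dom L_l\cap\Dom L_l^*$. Let \eqref{diss} hold for $K$ and also with $K^*$ in place of $K$. Suppose that
\[
\sum_l\big(\|L_l^*v\|^2-\|L_lv\|^2\big)=(v|Nv),\qquad v\in\Dom K^*,
\]
with $N$ bounded, and that the minimal semigroups of $(K,L_l)$ and of $(K^*-\frac12N,L_l^*)$ are conservative. Let $\A$ be the span of the operators $|v)(v'|$ with $v,v'\in\Dom K^*$. Then Theorem \ref{main} holds, for every initial density operator, with
\[
\LL X=K^*X+XK+\sum_lL_l^*XL_l,\qquad\kappa X=L_1^*X+XL_1 .
\]
\end{corollary}

\begin{proof}
These products extend to operators of finite rank. So $\A$ lies in the domain of the generator of the first semigroup. Using \eqref{diss} for $K^*$, one computes $\Gamma(X,Z)=\sum_l[X,L_l]^*[Z,L_l]$. Thus $\kappa$ is admissible, with $\delta X=[X,L_1]$.

Let a trace class operator $\varrho$ annihilate $(\lambda-\LL)\A$, where $\lambda>\|N\|$. By the quoted fact, $\varrho$ lies in the domain of the generator $\LL'$ of the second semigroup, and $(\lambda-\LL')\varrho=\frac12(N\varrho+\varrho N)$. Hence $\lambda\|\varrho\|\le\|N\|\|\varrho\|$ in operator norm, and $\varrho=0$. So $\A$ is a core, and Proposition \ref{core} applies.
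\end{proof}

For self-adjoint or normal couplings, $N=0$. Apart from the conditions on domains and \eqref{diss}, only the absence of explosion for the two semigroups is then required. Existence in this setting goes back to \cite{H}. The corollary adds uniqueness for mixed states with no control operator, and with no regularity of the initial state or of the solution.

\medskip\noindent\textbf{4.2. Example.}
Let $(\M_0,\A_0,\LL_0,\kappa_0,\delta_0)$ be any time-independent system in which $\A_0$ is a core, as in Proposition \ref{core}, and $\kappa_0$ is admissible. We couple it to a classical Brownian particle. Put $\M=L^\infty(\R)\,\bar\otimes\,\M_0$, let $\A$ be the algebraic tensor product of $C_c^\infty(\R)$ and $\A_0$, and define
\[
\LL X=\tfrac12\partial_x^2X+\LL_0X+i[H,X],\qquad
\kappa_tX=a\,\partial_xX+b\,\kappa_0X+hX .
\]
Here $H=H^*\in\M$, and $a,b,h$ are real Borel functions of $(t,x)$ with $a^2+b^2\le1$ and $h$ locally bounded. No continuity or growth condition is imposed.

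The space $C_c^\infty(\R)$ is a $\sigma$-weak core for the heat semigroup, because $\frac12u''=u$ has no nonzero integrable solution. The algebraic tensor product of the domains of two generators is dense and invariant under the product semigroup, hence a core \cite{BR}. Approximating each factor separately shows that $\A$ is a core too. The bounded term $i[H,\cdot\,]$ affects neither this nor $\Gamma$. With $\delta=a\partial_x+b\delta_0$, the inequality in \eqref{adm} follows from
\[
\Gamma(X,Z)=(\partial_xX)^*\partial_xZ+\Gamma_0(X,Z)
\]
and the Cauchy--Schwarz inequality. So the filter exists and is unique for every normal initial state.

For $\M_0=\mathbf C$, $a=\operatorname{sgn}x$ and $b=h=0$, the signal obeys Tanaka's equation $\mathrm dx=\operatorname{sgn}(x)\dd w$ and the observation is $w$. This equation has no strong solution. The signal is therefore not a function of its initial value and the noise, as it would be for a flow over the Fock space of $w$. In this case the filter is the statistical solution of \cite{LR}.

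\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

We construct the objects used in 3.3 and prove Lemma \ref{ito}.

\medskip\noindent\textbf{1.}
By the theorem of Bhat and Parthasarathy \cite{BP}, there are a Hilbert space $\HH\supseteq\mathrm H$, increasing projections $P_t$ with $P_0\HH=\mathrm H$, and $*$-homomorphisms $j_t:\M\to\mathcal B(\HH)$ such that
\begin{equation}\label{mark}
j_t(1)=P_t,\qquad j_0(X)=XP_0,\qquad P_sj_t(X)P_s=j_s(T_{s,t}X)\quad(s\le t).
\end{equation}
Moreover, the vectors $j_{t_1}(X_1)\cdots j_{t_n}(X_n)\psi$ with $t\ge t_1\ge\dots\ge t_n$ and $\psi\in\mathrm H$ are total in $\HH_t=P_t\HH$. By \eqref{mark}, the matrix elements of $j_t$ between these vectors are normal, so $j_t$ is normal.

Tensor $\HH$ with the $L^2$-space of an auxiliary Wiener process $\beta$. Tensor $P_t$ and $j_t$ with the conditional expectation given $\beta$ up to time $t$. We keep the same notation; \eqref{mark} remains true.

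For $X\in\A$, $\psi\in\HH_s$ and $s\le r\le t$, (L1) and \eqref{mark} give
\[
\|j_t(X)\psi-j_r(X)\psi\|^2=O(t-r).
\]
Continuous adapted functions belong to $\K$, so $j(X)$ maps $\K$ into itself. Approximation by step functions, normality of $j_t$ and dominated convergence extend this to all $X\in\M_\tau$. A bounded strongly convergent sequence in $\M_\tau$ has a subsequence converging strongly for almost all $t$. Hence $j$ preserves such convergence.

\medskip\noindent\textbf{2.}
For $\psi\in\HH_s$, $s\le t\le\tau$ and $X\in\A$ define
\begin{align*}
I_X(1_{[s,t)}\psi)&=j_t(X)\psi-j_s(X)\psi-\int_s^tj_r(\LL X)\psi\dd r,\\
I_\beta(1_{[s,t)}\psi)&=(\beta_t-\beta_s)\psi .
\end{align*}
Both expressions are additive in the interval. By (L1) and \eqref{mark}, they lie in $\HH_t\ominus\HH_s$. Apply \eqref{parts}, started at time $s$, to $j_t(X)\psi$ and $j_t(Z)\psi'$. Compare the result with
\[
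(\psi|j_t(X^*Z)\psi')=(\psi|j_s(X^*Z)\psi')+\int_s^t(\psi|j_r(\LL(X^*Z))\psi')\dd r .
\]
This gives
\[
\big(I_X(1_{[s,t)}\psi)\,\big|\,I_Z(1_{[s,t)}\psi')\big)=\int_s^t(\psi|j_r(\Gamma(X,Z))\psi')\dd r .
\]
So $I_X$ extends to a bounded operator on $\K$, with $I_X^*I_Z=j(\Gamma(X,Z))$ and $P_tI_X=I_X1_t$. Likewise $I_\beta$ extends to an isometry with $P_tI_\beta=I_\beta1_t$. Also $I_\beta^*I_X=0$, because $I_X(1_{[s,t)}\psi)$ does not depend on the increments of $\beta$ after time $s$.

Let $\mathcal S_0$ be the closed span of the ranges of the $I_X$, and put $\mathcal S=\mathcal S_0\oplus I_\beta\K$.

\medskip\noindent\textbf{3.}
Fix $X\in\A$. For a piecewise continuous adapted $\eta$ put
\[
\Delta_t(\eta)=j_t(X)\eta_t-\int_0^tj_r(\LL X)\eta_r\dd r-I_X1_t\eta .
\]
For $\eta=1_{[s,\tau]}\psi$ with $\psi\in\HH_s$, the definition of $I_X$ gives
\begin{equation}\label{A2}
\Delta_t(\eta)=1_{[s,\tau]}(t)\,j_s(X)\psi .
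\end{equation}
Integrating over $s$, we get for $b\in\K$
\begin{equation}\label{A3}
\Delta_t\Big(\int_0^{\,\cdot}b_s\dd s\Big)=\int_0^tj_s(X)b_s\dd s .
\end{equation}
We claim that there is a bounded operator $J(X)$ on $\mathcal S$ such that
\begin{gather}
J(X)I_Z=I_{XZ}-I_Xj(Z),\qquad J(X)I_\beta=I_\beta j(X),\label{A4}\\
\Delta_t(P_\cdot\,n)=\int_0^t(I_{X^*}^*n)_r\dd r+P_tJ(X)n,\qquad n\in\mathcal S.\label{A5}
\end{gather}
The first formula in \eqref{A4} is the left action in Sauvageot's tangent bimodule \cite{S}.

For $\eta_r=1_{[s,\tau]}(r)j_r(Z)\psi$ and $t\ge s$, the definition of $I_{XZ}$ gives
\begin{align*}
\Delta_t(\eta)={}&j_s(XZ)\psi+\int_s^tj_r\big(\LL(XZ)-(\LL X)Z\big)\psi\dd r\\
&+\big(I_{XZ}-I_Xj(Z)\big)(1_{[s,t)}\psi).
\end{align*}
Subtract \eqref{A2} for the vector $j_s(Z)\psi$, and \eqref{A3} for $b=1_{[s,\tau]}j(\LL Z)\psi$. The integrand becomes $j_r(\Gamma(X^*,Z))\psi$. This is \eqref{A5} for $n=I_Z(1_{[s,\tau)}\psi)$, with $J(X)n$ read from \eqref{A4}.

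For $n=I_\beta(1_{[s,\tau)}\psi)$, approximate $(\beta_r-\beta_s)\psi$ by step functions along partitions of $[s,t]$. By \eqref{A2}, $\Delta_t$ is the limit of the sums
\[
\sum_l(\beta_{t_{l+1}}-\beta_{t_l})\,j_{t_{l+1}}(X)\psi .
\]
The vectors $j_r(X)\psi$ are continuous in $r$ and do not depend on these increments. So the limit is $I_\beta j(X)(1_{[s,t)}\psi)$, which is again \eqref{A5}.

By linearity, \eqref{A5} holds on a dense subspace of $\mathcal S$. At $t=\tau$ it expresses $J(X)n$ as a bounded linear function of $n$. Hence $J(X)$ is well defined and bounded, and the claim follows by continuity.

The operator $J(X)$ leaves $\mathcal S_0$ invariant, and $J(X)^*=J(X^*)$ there. The latter follows from the identity
\[
\Gamma(XZ,W)-Z^*\Gamma(X,W)=\Gamma(Z,X^*W)-\Gamma(Z,X^*)W ,
\]
which is checked by expanding both sides.

\medskip\noindent\textbf{4.}
By the inequality in \eqref{adm}, the rule $CI_Z=j(\delta Z)$ defines a contraction $C:\mathcal S_0\to\K$. Clearly $CP_t=1_tC$. Since $\delta$ is a derivation, \eqref{A4} gives $CJ(X)=j(X)C$. Taking adjoints,
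\[
P_tC^*=C^*1_t,\qquad J(X)C^*=C^*j(X).
\]
Hence $D=(1-CC^*)^{1/2}$ commutes with $1_t$ and with $j(\A)$. Put
\[
B=C^*+I_\beta D .
\]
Then $B^*B=CC^*+D^2=1$, $B^*I_X=j(\delta X)$, $P_tB=B1_t$ and $J(X)B=Bj(X)$. In particular, $I_{X^*}^*B=j(\delta(X^*)^*)$. Adding \eqref{A2} with $s=0$, \eqref{A3}, and \eqref{A5} with $n=B\zeta$, we obtain \eqref{prod}. Lemma \ref{ito} is proved.

\begin{thebibliography}{99}
\bibitem{B} V. P. Belavkin, Quantum diffusion, measurement and filtering, Teor. Veroyatnost. i Primenen. \textbf{38} (1993), 742--757, and \textbf{39} (1994), 640--658; arXiv version, October 2005.
\bibitem{BH} A. Barchielli and A. S. Holevo, Constructing quantum measurement processes via classical stochastic calculus, Stochastic Process. Appl. \textbf{58} (1995), 293--317.
\bibitem{BHJ} L. Bouten, R. van Handel and M. R. James, An introduction to quantum filtering, SIAM J. Control Optim. \textbf{46} (2007), 2199--2241.
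\bibitem{K2} V. N. Kolokoltsov, Quantum filtering and propagation of chaos for open quantum systems, with applications to quantum feedback control and quantum mean-field games, arXiv:2607.08507.
\bibitem{H} A. S. Holevo, On dissipative stochastic equations in a Hilbert space, Probab. Theory Related Fields \textbf{104} (1996), 483--500.
\bibitem{B2} V. P. Belavkin, Quantum stochastic positive evolutions: characterization, construction, dilation, Comm. Math. Phys. \textbf{184} (1997), 533--566.
\bibitem{MR} C. M. Mora and R. Rebolledo, Basic properties of nonlinear stochastic Schr\"odinger equations driven by Brownian motions, Ann. Appl. Probab. \textbf{18} (2008), 591--619.
\bibitem{K1} V. N. Kolokoltsov, On the mathematical theory of quantum stochastic filtering equations for mixed states, arXiv:2505.14605.
\bibitem{CB} R. Castro Santis and A. Barchielli, Quantum stochastic differential equations and continuous measurements: unbounded coefficients, arXiv:1001.2826.
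\bibitem{Ba} A. Barchielli, Markovian dynamics for a quantum/classical system and quantum trajectories, arXiv:2403.16065.
\bibitem{BW} A. C. R. Belton and S. J. Wills, An algebraic construction of quantum flows with unbounded generators, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{51} (2015), 349--375.
\bibitem{DGS} B. Das, D. Goswami and K. B. Sinha, A homomorphism theorem and a Trotter product formula for quantum stochastic flows with unbounded coefficients, arXiv:1001.0233.
\bibitem{KO} T. G. Kurtz and D. L. Ocone, Unique characterization of conditional distributions in nonlinear filtering, Ann. Probab. \textbf{16} (1988), 80--107.
\bibitem{C} A. S. Cherny, On the uniqueness in law and the pathwise uniqueness for stochastic differential equations, Theory Probab. Appl. \textbf{46} (2002), 406--419.
\bibitem{LR} Y. Le Jan and O. Raimond, Integration of Brownian vector fields, Ann. Probab. \textbf{30} (2002), 826--873.
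\bibitem{BP} B. V. R. Bhat and K. R. Parthasarathy, Kolmogorov's existence theorem for Markov processes in $C^*$ algebras, Proc. Indian Acad. Sci. Math. Sci. \textbf{104} (1994), 253--262.
\bibitem{AK} L. Accardi and S. V. Kozyrev, On the structure of Markov flows, Chaos Solitons Fractals \textbf{12} (2001); arXiv:quant-ph/9911078.
\bibitem{LW} J. M. Lindsay and S. J. Wills, Quantum stochastic cocycles and completely bounded semigroups on operator spaces, arXiv:1101.0177.
\bibitem{BR} O. Bratteli and D. W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 1}, 2nd ed., Springer, 1987.
\bibitem{F} F. Fagnola, Quantum Markov semigroups and quantum flows, Proyecciones \textbf{18} (1999), no.~3.
\bibitem{S} J.-L. Sauvageot, Tangent bimodule and locality for dissipative operators on $C^*$-algebras, in \emph{Quantum Probability and Applications IV}, Lecture Notes in Math. \textbf{1396}, Springer, 1989.
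\end{thebibliography}
\end{document}
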